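# The smallest detectable variance component in random effects models with nonnormal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how small a variance component can be detected by a test that keeps its level under all i.i.d. errors. The results hold in finite samples. They cover one-way, nested and crossed classifications whose effects have finite fourth moments, and normal effects with a known correlation matrix. Let $N^2$ be the sum of the squared correlations between the effects of distinct observations, and let $\omega$ be the Hellinger modulus of the error density under translation. If the largest eigenvalue of the correlation matrix is small relative to $N$ and $\omega$ satisfies a power-type growth condition, the boundary for the standard deviation $\sigma_b$ of the effects is $N\omega^2(\sigma_b)\asymp1$. With $k$ treatments of bounded size, this gives the classical $\sigma_b^2\asymp k^{-1/2}$ for normal errors, but $\sigma_b^2\asymp k^{-1}$ for uniform or exponential errors. One explicit permutation $U$-test attains the boundary for every error law with a finite Csörgő–Révész constant, and does so uniformly over log-concave laws. No single test attains it under the growth condition alone.

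## 1. Introduction

Suppose that $n$ observations follow the one-way model

$$Y_{ij}=\mu+b_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i\ (\ge2).\tag{1.1}$$

The effects $b_i$ are i.i.d. with mean zero and variance $\sigma_b^2$. The errors $e_{ij}$ are i.i.d. with an unknown law $F$ and are independent of the effects. The hypotheses of interest are

$$\mathcal H_0:\sigma_b^2=0\quad\text{vs}\quad\mathcal H_1:\sigma_b^2>0.\tag{1.2}$$

Nobre, Singer and Silvapulle [15] constructed a $U$-test of (1.2) that needs neither normality nor balance. Assuming finite fourth moments and bounded $n_i$, they found its limiting power at $\sigma_b^2=\delta^2/\sqrt n$. They left open the power in models with several random effects. Bennala, Hallin and Paindaveine [3] proved local asymptotic normality at the same scale for balanced panels with regular error densities, and obtained rank tests that are optimal at a chosen density. An exact level is available by permutation, as in Fitzmaurice et al. [7].

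These results do not say whether $n^{-1/2}$ is the right scale for a general error law. We show that it often is not, and we find the scale that replaces it. If $F$ has density $f$, put

$$h^2(x)=\int\Big\{\sqrt{f(y-x)}-\sqrt{f(y)}\Big\}^2dy,\qquad \omega(t)=\sup_{|x|\le t}h(x).\tag{1.3}$$

When no treatment dominates the design and $\omega$ satisfies the growth condition (2.4) below, the detection boundary in (1.1) is

$$N\omega^2(\sigma_b)\asymp1,\qquad N^2=\sum_{i=1}^kn_i(n_i-1).\tag{1.4}$$

The solution $t$ of $m\,\omega^2(t)=1$ is, in order of magnitude, the smallest shift of a known law that $m$ observations can reveal (Le Cam [11]). Thus the whole experiment is worth $N$ observations in a location problem, and $N$ is essentially the square root of the number of within-treatment pairs.

The same formula holds for several classifications and for correlated normal effects. Moreover, for the usual continuous families of errors, including those with a jump or a pole at an endpoint, the boundary can be reached without knowing $F$. It suffices to apply a $U$-test after a piecewise linear transformation built from a few order statistics.

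Section 2 gives the general model, the test and the main results. Section 3 evaluates the boundary in examples, and Section 4 discusses related work and limitations. The proofs are in the Appendices.

## 2. Testing for variance components

Write $\sigma=\sigma_b$, and number the observations so that

$$Y_r=\mu+\sigma u_r+e_r,\qquad r=1,\dots,n\quad(n\ge5).\tag{2.1}$$

The $e_r$ are i.i.d. with law $F$ and independent of $u=(u_1,\dots,u_n)^\top$. The vector $u$ has mean zero and a known covariance matrix $K$ with unit diagonal. It is of one of two types.

**(C) Classification effects.** Here $u_r=\sum_{l=1}^L\xi_{l,c_l(r)}$, where $c_l(r)$ is the level of factor $l$ for observation $r$. The $\xi_{l,i}$ are independent. For each $l$ they have a common law with mean zero, variance $v_l>0$ and finite fourth moment, and $\sum_lv_l=1$. The classifications $c_l$ are arbitrary. Model (1.1) is the case $L=1$.

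**(G) Normal effects.** Here $u\sim\mathcal N(0,K)$, and $K$ is any correlation matrix.

The design enters through

$$N^2=\sum_{r\ne s}K_{rs}^2,\qquad \lambda=\text{the largest eigenvalue of }K.$$

Note that $N\le n$ and $\lambda\ge1$. In (1.1), $N$ is as in (1.4) and $\lambda=\max_in_i$.

The letters $c$ and $C$ denote positive constants, and $\asymp$ means equality up to such constants. In case (C) they may depend on $L$, on $\min_lv_l$ and on a bound for the fourth moments of the effects. Other dependences are stated. They never depend on $n$, $\sigma$ or the classifications, nor on $K$ in case (G).

Call a test *valid* if its rejection probability is at most $\alpha$ whenever $Y_1,\dots,Y_n$ are i.i.d. The first result limits the power of all valid tests, including tests designed with full knowledge of the alternative.

**Theorem 2.1.** *For every design and every error density, the power of a valid test is at most*

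$$\alpha+CN\omega^2(\sigma)\qquad\text{in case (C)},\tag{2.2}$$

$$\alpha+CN\int_0^\sigma\omega^2(t)\,\frac{dt}{t}\qquad\text{in case (G)}.\tag{2.3}$$

For a matching result, assume that there are $a>0$ and $D\ge1$ such that

$$\omega^2(\epsilon t)\le D\epsilon^a\omega^2(t)\qquad\text{whenever }0<\epsilon\le1\text{ and }\omega(t)\le1.\tag{2.4}$$

This holds if $\omega^2(t)$ is of the exact order of a positive power of $t$ as $t\to0$, possibly multiplied by a slowly varying factor. It therefore covers every density with finite Fisher information, and the jumps and power singularities studied by Ibragimov and Has'minskii [9]. Under (2.4) and for $\omega(\sigma)\le1$, the integral in (2.3) is at most $(D/a)\omega^2(\sigma)$, so the two bounds have the same form.

We now describe the statistics. Reserve the $\lfloor n/4\rfloor$ indices with the smallest values of $\sum_{s\ne r}K_{rs}^2$, listed in an order fixed in advance. Let $\mathcal T$ be the set of the other $n'\ge4$ indices. Let $K_0$ be the restriction of $K$ to $\mathcal T$ with its diagonal set to zero. Let $A$ be the orthogonal projection of $K_0$, in the Frobenius inner product, onto the symmetric matrices with zero diagonal and zero row sums. This operation is the $U$-centering of Székely and Rizzo [20]. For a function $g$, define

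$$Q(g)=\sum_{r,s\in\mathcal T}A_{rs}\,g(Y_r)g(Y_s).\tag{2.5}$$

If $\mathcal T$ is a balanced one-way layout and $g$ is the identity, $Q(g)$ is proportional to the statistic $B_n$ of [15].

Let $p(g)$ be the proportion of permutations of $(Y_r)_{r\in\mathcal T}$ for which (2.5) is at least its observed value. Under $\mathcal H_0$ we have $\mathbb P\{p(g)\le x\}\le x$, even if $g$ depends on the reserved observations. Adding a constant to $g$, or multiplying it by a nonzero constant, does not change $p(g)$.

**Theorem 2.2.** *Let the error density satisfy (2.4), and let $\alpha,\beta\in(0,1)$. There are constants $c,C$, depending on $\alpha,\beta,a,D$, with the following property. If*

$$\lambda\le cN,\qquad\omega(\sigma)\le c,\qquad N\omega^2(\sigma)\ge C,\tag{2.6}$$

*then, for some $g$ depending on $F$, $\mu$ and $\sigma$, the valid test that rejects when $p(g)\le\alpha$ has power at least $1-\beta$.*

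Theorems 2.1 and 2.2 identify the boundary. To reach it without knowing the alternative, we learn $g$ from the reserved observations.

For $j\ge1$ put $m_j=2^{j+1}-1$. Sort the first $m_j$ reserved observations, and take as knots those of ranks $1,2,4,\dots,2^j$, counted from each end. The two lists meet at the median. Let $g_j$ be the continuous function that vanishes at the median, is constant beyond the extreme knots, and satisfies

$$g_j'=|J|^{-2}\quad\text{on each interval }J\text{ between consecutive knots}.\tag{2.7}$$

Here $|J|$ is the length of $J$, and intervals of length zero are ignored. The proposed test rejects $\mathcal H_0$ when

$$p(\mathrm{id})\le\alpha/2\qquad\text{or}\qquad p(g_j)\le\alpha m_j/N\ \text{ for some }j\text{ with }m_j\le N/4.\tag{2.8}$$

It has no tuning parameter and is invariant under changes of location and scale.

Its optimality is established under the condition of Csörgő and Révész [5]: the density $f$ is positive and locally absolutely continuous on the interval $\{0<F<1\}$, and

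$$F(1-F)\,|f'|\le\gamma f^2\quad\text{a.e. on that interval}.\tag{2.9}$$

Log-concave densities satisfy (2.9) with $\gamma=1$, because $F$ and $1-F$ are then log-concave. The Student, skew $t$, gamma, beta, Weibull, Pareto and lognormal laws satisfy it with a finite $\gamma$. The condition requires no moments and no Fisher information. Lemma C.1 shows that it implies (2.4).

**Theorem 2.3.** *The test (2.8) is valid for every design. Given $\alpha,\beta\in(0,1)$ and $\gamma<\infty$, there are constants $c,C$ such that, when $\lambda\le cN$, its power is at least $1-\beta$ in each of the following situations:*

*(i) $F$ satisfies (2.9), $\omega(\sigma)\le c$ and $N\omega^2(\sigma)\ge C$;*

*(ii) $F$ is any law with variance $\sigma_e^2\in(0,\infty)$, and $N\sigma^2\ge C\sigma_e^2$;*

*(iii) $f$ is log-concave and $N\omega^2(\sigma)\ge C$.*

In case (C) the proportions $v_l$ need not be known. The theorem remains true if the test is computed as though they were equal (Remark C.1). It thus gives the order of the detectable alternatives for the simultaneous test of several random components raised in [15].

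Theorems 2.1 and 2.3 have the following asymptotic form.

**Corollary 2.1.** *Fix $F$ satisfying (2.9) and, in case (C), fix the laws of the effects. Consider designs with $\lambda/N\to0$. If $N\omega^2(\sigma)\to0$, no sequence of valid tests has limiting power above $\alpha$. If $N\omega^2(\sigma)\to\infty$, and either $\sigma\to0$ or $F$ has finite variance, the power of (2.8) tends to one.*

Condition (2.9) cannot be replaced by (2.4) in Theorem 2.3, whichever test is used.

**Theorem 2.4.** *Consider (1.1) with $n_i=2$ and a fixed law of $b_i/\sigma$ with finite fourth moment. Let $0<a<1/4$. There are a class $\mathcal F$ of densities satisfying (2.4) with this $a$ and a common $D$, and a sequence $\sigma_k\to0$, such that, as $k\to\infty$,*

$$\sup_{\mathcal F}\omega(\sigma_k)\to0,\qquad\inf_{\mathcal F}N\omega^2(\sigma_k)\to\infty,$$

*while every sequence of valid tests satisfies*

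$$\limsup_{k\to\infty}\ \inf_{\mathcal F}\ \mathbb P_{f,\sigma_k}(\text{reject})\le\alpha.$$

## 3. Examples

### 3.1. Efficiency of the proposed test

Under (2.9), the boundary can be read from the quantile function. By Lemma C.1, with constants depending on $\gamma$,

$$\omega^2(t)\asymp\int_0^1\min\Big\{1,\frac{t\,f(F^{-1}(p))}{p(1-p)}\Big\}^2dp.\tag{3.1}$$

Table 1 lists some consequences. The same test (2.8) attains every entry.

**Table 1.** *Order of the smallest detectable $\sigma_b^2$ when $\lambda/N\to0$*

| Error law | $\omega^2(t)$ as $t\to0$ | General design | Model (1.1), bounded $n_i$ |
|---|---|---|---|
| Normal, Laplace, $t$, skew $t$, gamma with shape $\nu>2$ | $t^2$ | $N^{-1}$ | $k^{-1/2}$ |
| Gamma with shape 2, Rayleigh | $t^2\log(1/t)$ | $(N\log N)^{-1}$ | $(\sqrt k\log k)^{-1}$ |
| Gamma or Weibull with shape $\nu<2$ | $t^\nu$ | $N^{-2/\nu}$ | $k^{-1/\nu}$ |
| Uniform, exponential, half-normal | $t$ | $N^{-2}$ | $k^{-1}$ |

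A balanced one-way layout with $m\ge2$ replicates has $N\asymp m\sqrt k$ and $\lambda=m$. A $k\times k$ crossed layout with random rows and columns and one observation per cell has $N\asymp k^{3/2}$ and $\lambda=k$. In both cases $\lambda/N\to0$ as soon as $k\to\infty$.

### 3.2. Comparison with the F- and U-tests

For bounded $n_i$, the local power formula in [15] shows that the $U$-test needs of order $\sigma_b^{-4}$ treatments, for any fixed error law with a finite fourth moment. In balanced designs its statistic is an increasing affine function of the $F$-statistic, so the same holds for the $F$-test. The test (2.8) needs of order $\sigma_b^{-2}$ treatments under exponential errors, and of order $\sigma_b^{-1}$ under $\chi_1^2$ errors. By Theorem 2.3(ii), it never needs a larger order than $\sigma_b^{-4}$ when the error variance is finite.

Validity under an unknown error law has a cost. Suppose that the errors are known to be uniform on an interval of length one and that the effects are normal. Rejecting when the sample range exceeds one then has size zero, and power tending to one if $k\sigma_b\to\infty$. For bounded $n_i$, Theorem 2.1 shows that a valid test needs $\sigma_b$ of order at least $k^{-1/2}$.

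## 4. Discussion and conclusion

Under the stated conditions, the difficulty of detecting a variance component is governed by a product of two terms. One depends only on the design, and the other only on the error law and $\sigma_b$.

The closest optimality result that we know is that of [3]. It gives exact local powers, but for balanced panels and regular densities. Akritas and Arnold [1] studied the $F$-test with many levels, and Lin [12] developed score tests for general mixed models. Ekvall and Bottai [6] and Shedden and Ekvall [18] treat likelihood-based inference near the boundary of the parameter space, including crossed effects. We know of no earlier determination of the detection boundary for distribution-free tests under nonregular errors.

In location problems, estimation of the score goes back at least to Stone [19]. Adaptation to nonregular rates was studied by Kao, Xu and Zhang [10] and by Compton and Valiant [4]. The latter use the Hellinger modulus as a benchmark and allow logarithmic losses. Gupta et al. [8] use the Fisher information of a smoothed density, which also appears in Appendix A. We claim no priority for quantile expressions such as (3.1) in the log-concave case.

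The link between the two problems rests on two observations. First, the dependence created by a shared effect is bounded by a product of Hellinger distances (Lemma A.1). Second, a pilot sample of size a small multiple of $1/\omega^2(\sigma)$ is too small to be affected by the random effects, however they are correlated. Under (2.9) it is nevertheless large enough to learn a useful score.

The results concern orders of magnitude. We have not optimized the constants or studied the test numerically. The attainability results exclude designs with a dominant eigenvalue, and the model has no covariates. Densities with interior jumps or poles are covered by Theorems 2.1 and 2.2 when (2.4) holds, but not by Theorem 2.3(i).

## Appendix A: Proof of Theorem 2.1

In all the proofs we absorb $\mu$ into $F$. Let $H(P,P')$ be the $L^2$ distance between the square roots of two densities. Total variation distance is at most $H$, and $H^2$ is subadditive over product measures. The function $\omega$ is continuous, nondecreasing and subadditive. It is positive for $t>0$, with limits $0$ at zero and $\sqrt2$ at infinity. In particular,

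$$\omega(xt)\le(1+x)\,\omega(t),\qquad x,t\ge0.\tag{A.1}$$

The $Y_r$ have a common marginal law $\bar F$, and $\bar F^{\otimes n}$ belongs to the null hypothesis. It is therefore enough to bound the total variation distance between the law of $Y$ and $\bar F^{\otimes n}$.

**Lemma A.1.** *Let $X_1$ and $X_2$ be conditionally independent given $\xi$, with conditional densities $p_\xi$ and $q_\xi$. If $\xi'$ is an independent copy of $\xi$, then*

$$H^2(P_{X_1,X_2},P_{X_1}\otimes P_{X_2})\le\mathbb E\big[H^2(p_\xi,p_{\xi'})\,H^2(q_\xi,q_{\xi'})\big].$$

*Proof.* Fix $(x_1,x_2)$. Put $s=\sqrt{p_\xi(x_1)}$ and $t=\sqrt{q_\xi(x_2)}$, and define $s',t'$ in the same way from $\xi'$. With $L^2$ norms taken over $(\xi,\xi')$, the two densities at $(x_1,x_2)$ are $\|st\|^2$ and $\|st'\|^2$. By the Cauchy–Schwarz inequality,

$$2\big|\|st\|^2-\|st'\|^2\big|=\big|\mathbb E(s^2-s'^2)(t^2-t'^2)\big|\le\|(s-s')(t-t')\|\,\|(s+s')(t+t')\|.$$

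The last factor is at most $2(\|st\|+\|st'\|)$. Hence $\big|\|st\|-\|st'\|\big|\le\|(s-s')(t-t')\|$. Square and integrate over $(x_1,x_2)$. □

*Proof of (2.2).* Fix a factor $l$, and let $\xi,\xi'$ be independent effects of that factor. Let $P_m$ be the law of $(\sigma\xi+e_1,\dots,\sigma\xi+e_m)$. Put

$$d_m=H(P_m,P_1^{\otimes m}),\qquad\tau^2=\mathbb E\,h^4(\sigma(\xi-\xi')).$$

By (A.1) and the fourth moment condition, $\tau\le C\omega^2(\sigma)$. Lemma A.1 gives $H(P_{2m},P_m\otimes P_m)\le m\tau$, so

$$d_{2m}\le m\tau+\sqrt2\,d_m.$$

Since $d_1=0$, induction gives $d_m\le2m\tau$ when $m$ is a power of two. As $d_m$ is nondecreasing, $d_m\le4m\tau$ for all $m$. Consequently $d_m^2\le32m(m-1)\tau^2$.

Let $n_{li}$ be the number of observations at level $i$ of factor $l$. Replace the effects of this factor by independent copies, one for each observation. Adding the other factors, which form an independent vector, cannot increase total variation distance. The replacement therefore changes the law of $Y$ by at most

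$$\Big\{32\tau^2\sum_in_{li}(n_{li}-1)\Big\}^{1/2}\le\sqrt{32}\,\tau N/v_l.$$

After all $L$ factors have been replaced in turn, the law is $\bar F^{\otimes n}$. □

*Proof of (2.3).* Let $Z\sim\mathcal N(0,1)$ and $f_\tau(y)=\mathbb Ef(y-\tau Z)$. Then

$$2\tau f_\tau'(y)=\mathbb E\big[Z\{f(y+\tau Z)-f(y-\tau Z)\}\big].$$

Factoring the difference and applying the Cauchy–Schwarz inequality gives

$$\tau^2f_\tau'(y)^2\le f_\tau(y)\,\mathbb E\Big[Z^2\big\{\sqrt{f(y+\tau Z)}-\sqrt{f(y-\tau Z)}\big\}^2\Big].$$

Thus the Fisher information $I_\tau$ of $f_\tau$ satisfies

$$\tau^2I_\tau\le\mathbb E[Z^2h^2(2\tau Z)]\le C\omega^2(\tau).\tag{A.2}$$

For $0\le t<1$, let $p_t$ be the density of $Y$ when $K$ is replaced by $tK+(1-t)I$. With $\tau=\sigma\sqrt{1-t}$,

$$p_t(y)=\mathbb E\prod_rf_\tau(y_r-\sigma\sqrt t\,u_r),\qquad\partial_tp_t=\sigma^2\sum_{r<s}K_{rs}\,\partial_r\partial_sp_t.$$

The second formula is Plackett's identity [17] for the normal density, convolved with $F^{\otimes n}$.

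Let $S_1,\dots,S_n$ be independent copies of the score $f_\tau'/f_\tau$ under $f_\tau$. They have mean zero and variance $I_\tau$. The two formulas give

$$\int|\partial_tp_t|\le\sigma^2\,\mathbb E\Big|\sum_{r<s}K_{rs}S_rS_s\Big|\le\sigma^2NI_\tau\le CN\,\frac{\omega^2(\sigma\sqrt{1-t})}{1-t}.$$

Now $p_0$ is the density of $\bar F^{\otimes n}$, and the law with density $p_t$ converges weakly to that of $Y$ as $t\to1$. Integrate over $t$ and use the lower semicontinuity of total variation distance. □

## Appendix B: Proof of Theorem 2.2

Vectors in this Appendix are indexed by $\mathcal T$, and we assume $\lambda\le N/4$. Write $\|\cdot\|_F$ for the Frobenius norm and $|A|=(A^2)^{1/2}$. We first check that

$$\|A\|_F\le CN,\qquad\sum_{r,s}A_{rs}K_{rs}\ge cN^2,\qquad\text{and, in case (C),}\quad\operatorname{tr}|A|\le CN^2.\tag{B.1}$$

The reserved rows contribute at most $N^2/4$ to $N^2$, so $N^2/2\le\|K_0\|_F^2\le N^2$. The matrix $E=K_0-A$ has off-diagonal entries $d_r+d_s$ for some vector $d$. It satisfies

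$$n'|d|^2\le2(n'-2)|d|^2\le\|E\|_F^2=2d^\top K_0\mathbf1\le2\lambda\sqrt{n'}\,|d|.$$

Hence $\sqrt{n'}|d|\le\|E\|_F\le2\lambda$, and

$$N^2\ge\sum_{r,s}A_{rs}K_{rs}=\|A\|_F^2\ge N^2/2-4\lambda^2\ge N^2/4.$$

In case (C), every nonzero $K_{rs}$ is at least $\min_lv_l$. So $\operatorname{tr}|K_0|\le\sum_{r\ne s}|K_{rs}|\le CN^2$. Also $E=d\mathbf1^\top+\mathbf1d^\top-2\operatorname{diag}(d)$ has trace norm at most $8\lambda$. This proves (B.1).

The next lemma is a form of the classical permutation variance formula; see Mantel [14].

**Lemma B.1.** *Let $S^2=n'^{-1}\sum_{r\in\mathcal T}g(Y_r)^2$. If $Q(g)>0$, then $p(g)\le8\|A\|_F^2S^4/Q(g)^2$.*

*Proof.* Let $G$ be the $U$-centered version of the array $g(Y_r)g(Y_s)$, $r\ne s$. Then $\|G\|_F\le n'S^2$. Since the rows of $A$ sum to zero, the statistic under a permutation $\pi$ equals $2\sum_{r<s}A_{rs}G_{\pi(r)\pi(s)}$.

Classify ordered pairs of two-element subsets of $\mathcal T$ as equal, overlapping in one point, or disjoint. Their numbers are

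$$M_0=\binom{n'}2,\qquad M_1=n'(n'-1)(n'-2),\qquad M_2=\binom{n'}2\binom{n'-2}2.$$

By the zero row sums, the products of entries of $A$ over these classes add up to $(1,-2,1)\|A\|_F^2/2$. The same holds for $G$. The permutation second moment is therefore

$$\|A\|_F^2\|G\|_F^2\Big(\frac1{M_0}+\frac4{M_1}+\frac1{M_2}\Big)=\frac{2\|A\|_F^2\|G\|_F^2}{n'(n'-3)}\le8\|A\|_F^2S^4.$$

Apply Markov's inequality. □

Let $\mathcal R$ be the set of continuously differentiable functions $\rho$ such that $|\rho(x)|$ and $|\rho'(x)|$ are at most $(1+|x|)^2$. It contains the identity.

**Lemma B.2.** *Let $\rho_1,\rho_2\in\mathcal R$. Put $x_r=\rho_1(u_r)$, $y_r=\rho_2(u_r)$ and $W=\operatorname{diag}(1+|u_r|)$. Then*

$$\mathbb E|x^\top Ay|\le CN^2,\qquad\mathbb E|WAy|\le CN^{3/2}.$$

*Proof.* The $u_r$ are identically distributed and $A\mathbf1=0$, so we may center $x$ and $y$. We then have $|\mathbb Ex_ry_s|\le C|K_{rs}|$, and the same bound for $x_rx_s$ and $y_ry_s$. In case (G) this follows from the Hermite expansion. In case (C), either $u_r$ and $u_s$ are independent or $K_{rs}\ge\min_lv_l$.

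Consider case (C). By (B.1),

$$\mathbb E\,y^\top|A|y\le C\operatorname{tr}|A|+C\|A\|_FN\le CN^2,$$

and likewise for $x$. Moreover,

$$|x^\top Ay|^2\le(x^\top|A|x)(y^\top|A|y),\qquad|WAy|^2\le\big\|W|A|W\big\|_F\;y^\top|A|y.$$

The fourth moment condition gives $\mathbb E\|W|A|W\|_F^2\le CN^2$. Both claims follow from the Cauchy–Schwarz inequality.

In case (G) we use the Gaussian Poincaré inequalities (Pisier [16]). For continuously differentiable $\Phi$ of polynomial growth and $q=2,4$,

$$\|\Phi(u)-\mathbb E\Phi(u)\|_q\le C\sqrt\lambda\,\big\||\nabla\Phi(u)|\big\|_q.$$

Taking $q=4$ gives $\|(Ay)_r\|_4^2\le C\lambda\sum_sA_{rs}^2$. Hence

$$\mathbb E\sum_r(1+|u_r|)^4(Ay)_r^2\le C\lambda N^2,$$

which implies the second claim. The $r$-th partial derivative of $x^\top Ay$ is $\rho_1'(u_r)(Ay)_r+\rho_2'(u_r)(Ax)_r$. Taking $q=2$ now gives $\operatorname{Var}(x^\top Ay)\le C\lambda^2N^2\le CN^4$. Finally, $|\mathbb E\,x^\top Ay|\le C\sum|A_{rs}K_{rs}|\le CN^2$. □

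**Lemma B.3.** *Given $\beta\in(0,1)$, there are $\epsilon_0,c,C>0$ with the following property. Let $\lambda\le cN$, and let $g$ be a fixed function such that, for all $x$,*

$$\mathbb E\,g(e_1+\sigma x)^2\le v(1+|x|)^2,\qquad\mathbb E\,g(e_1+\sigma x)=\mathrm{const}+\kappa\{x+\epsilon\rho(x)\},$$

*where $v,\kappa>0$, $\rho\in\mathcal R$ and $0\le\epsilon\le\epsilon_0$. Put $R=N\kappa^2/v$. Then $p(g)\le CR^{-2}$ with probability at least $1-\beta$.*

*Proof.* By increasing $C$, we may assume that $R$ is as large as we wish. Write $g(Y_r)=\mathrm{const}+\kappa\psi_r+\eta_r$, where $\psi_r=u_r+\epsilon\rho(u_r)$. Given $u$, the $\eta_r$ are independent and centered, with variances at most $v(1+|u_r|)^2$. We have

$$Q(g)=\kappa^2\psi^\top A\psi+2\kappa\,\eta^\top A\psi+\eta^\top A\eta.$$

Lemma B.2, conditioning on $u$, and the zero diagonal of $A$ give, for $\epsilon\le1$,

$$\mathbb E|\psi^\top A\psi-u^\top Au|\le C\epsilon N^2,\qquad\mathbb E|\eta^\top A\psi|\le C\sqrt v\,N^{3/2},\qquad\mathbb E(\eta^\top A\eta)^2\le Cv^2N^2.$$

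Therefore

$$\mathbb E\big|Q(g)-\kappa^2u^\top Au\big|\le C\kappa^2N^2\big(\epsilon+R^{-1/2}+R^{-1}\big).\tag{B.2}$$

In both models $u=Z\zeta$, where the matrix $Z$ has operator norm at most $\sqrt\lambda$, and $\zeta$ has independent standardized coordinates with bounded fourth moments. Hence

$$\operatorname{Var}(u^\top Au)\le C\|Z^\top AZ\|_F^2\le C\lambda^2N^2.$$

By (B.1), $\mathbb E\,u^\top Au\ge cN^2$. If $\lambda/N$, $\epsilon$ and $1/R$ are small enough, Chebyshev's inequality and (B.2) show that $Q(g)\ge c\kappa^2N^2$ with probability at least $1-\beta/2$. Since $\mathbb ES^2\le4v$, we also have $S^2\le8v/\beta$ with probability at least $1-\beta/2$. Apply Lemma B.1. □

We next express the hypotheses of Lemma B.3 in terms of $\omega$. For bounded $g$, put $M(x)=\mathbb Eg(e_1+x)$ and $s(x)=\{\mathbb Eg(e_1+x)^2\}^{1/2}$. The triangle and Cauchy–Schwarz inequalities give

$$s(x)\le s(0)+h(x)\sup|g|,\qquad|M(x)-M(x')|\le h(x-x')\{s(x)+s(x')\}.\tag{B.3}$$

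For a given $t>0$, write $w=\omega^2(t)$ and $\theta(x)=\omega(|x|)/\omega(t)$. By (A.1),

$$|x|/t\le2\theta(x)\ \text{ if }|x|\le t,\qquad\theta(x)\le2|x|/t\ \text{ if }|x|\ge t.\tag{B.4}$$

For $B\ge1$, call $g$ a *$(t,B)$-score* if $M$ is continuously differentiable and

$$|g|\le B,\qquad s(0)^2\le Bw,\qquad M'(0)\ge\frac w{Bt},\qquad\Big|\frac{M'(x)}{M'(0)}-1\Big|\le B\{\theta(x)+\theta(x)^2\}.\tag{B.5}$$

**Lemma B.4.** *Assume (2.4). Given $B$ and $\beta$, there are $\theta_0\in(0,1)$ and $c>0$ with the following property. Let $g$ be a fixed $(t,B)$-score, and suppose that $\omega(t)\le1$, $\lambda\le cN$ and $0<\theta_1\le\theta(\sigma)\le\theta_0$. Then*

$$p(g)\le C\{N\omega^2(\sigma)\}^{-2}$$

*with probability at least $1-\beta$, where $C$ depends on $B,\beta,\theta_1,a,D$.*

*Proof.* Since $\theta(\sigma)<1$, we have $\sigma<t$. By (A.1), $\theta(\sigma x)\le\theta_0(1+|x|)$. So (B.3) gives the first hypothesis of Lemma B.3 with $v=4B^2w$.

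Put $\kappa=\sigma M'(0)$ and $r(x)=\{M(\sigma x)-M(0)\}/\kappa-x$. By (B.5),

$$|r'(x)|\le2B\theta_0(1+|x|)^2.$$

If $\sigma|x|\le t$, then $\theta(\sigma x)\le1$, so $|r'(x)|\le2B\theta_0(1+|x|)$ and $|r(x)|\le2B\theta_0(1+|x|)^2$. If $\sigma|x|>t$, then (B.3) and (B.4) give $|M(\sigma x)-M(0)|\le8Bw(\sigma x/t)^2$. In that case

$$|r(x)|\le(8B^2+1)(\sigma/t)x^2\le18B^2\theta_0x^2.$$

Thus $r/(18B^2\theta_0)\in\mathcal R$, and Lemma B.3 applies when $\theta_0$ is small.

Finally, (2.4) gives $\theta_1^2\le D(\sigma/t)^a$. Hence

$$R\ge\frac{Nw(\sigma/t)^2}{4B^4}\ge cN\omega^2(\sigma).\qquad\square$$

*Proof of Theorem 2.2.* We show that, for every $t>0$ with $\omega(t)\le1$, there is a $(t,B)$-score with $B$ depending only on $a$ and $D$.

Choose $t'\in(0,t]$ with $h(t')=\omega(t)$. We start from the bounded function used by Baraud and Birgé [2],

$$g^*(y)=\frac{\sqrt{f(y-t')}-\sqrt{f(y)}}{\sqrt{f(y-t')}+\sqrt{f(y)}},$$

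with $0/0=0$. Let $M^*(x)=\mathbb Eg^*(e_1+x)$. Then $|g^*|\le1$, $\mathbb Eg^*(e_1)^2\le w$ and $M^*(t')-M^*(0)=w$. By (B.3),

$$|M^*(x+y)-M^*(x)|\le w\,\theta(y)\{3+2\theta(x)\},\qquad|y|\le t.\tag{B.6}$$

By (2.4), there is $\epsilon=\epsilon(a,D)\in(0,1)$ with $\theta(\epsilon t)\le1/20$. Let $\varphi$ be a fixed smooth probability density supported on $[-1,1]$, rescaled to $[-\epsilon t,\epsilon t]$. Put $\tilde M=M^**\varphi$.

By (B.6), $|\tilde M-M^*|\le w/4$ on $[0,t]$. Hence $\tilde M(t')-\tilde M(0)\ge w/2$, and $\tilde M'(x_0)\ge w/(2t)$ for some $x_0\in[0,t]$. The derivatives of $\varphi$ integrate to zero, so (B.6) also gives

$$|\tilde M^{(i)}(x)|\le Cwt^{-i}\{1+\theta(x)\},\qquad i=1,2.\tag{B.7}$$

Take $g(y)=(g^**\varphi)(y+x_0)$, so that $M(x)=\tilde M(x+x_0)$. Then $|g|\le1$ and $M'(0)\ge w/(2t)$. Minkowski's inequality and (B.3) give $s(0)\le3\sqrt w$. For $|x|\le t$, the last condition in (B.5) follows from (B.7) with $i=2$ and (B.4). For $|x|>t$, it follows from (B.7) with $i=1$, because $\theta(x)\ge1$. So $g$ is a $(t,B)$-score.

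Take $\theta_0$ from Lemma B.4. If $\omega(\sigma)\le\theta_0$, we can choose $t$ with $\omega(t)=\omega(\sigma)/\theta_0\le1$. Under (2.6), the lemma then gives $p(g)\le\alpha$ with probability at least $1-\beta$. □

## Appendix C: Proof of Theorem 2.3

Assume (2.9). We use the logistic scale $p=e^z/(1+e^z)$, and put

$$q(z)=F^{-1}(p),\qquad\ell(z)=p(1-p)\asymp e^{-|z|},\qquad\delta(z)=q'(z)=\frac{\ell(z)}{f(q(z))}.$$

By (2.9), $\log f(q(z))$ is Lipschitz with constant $\gamma$. So $\log\delta$ is Lipschitz with constant $\Gamma=\gamma+1$. The right side of (3.1) equals

$$\Delta(t)=\int\ell(z)\min\{1,t^2/\delta(z)^2\}\,dz.$$

**Lemma C.1.** *Under (2.9), $\omega^2(t)\asymp\Delta(t)$ and (2.4) holds. All constants depend only on $\gamma$.*

*Proof.* We have

$$h^2(t)=\sum_\pm\int\Big\{\sqrt{f(y)}-\sqrt{f(y\pm t)}\Big\}_+^2dy.$$

Let $y=q(z)$. If $t\le e^{-\Gamma}\delta(z)$, then $y\pm t=q(z')$ with $|z'-z|\le e^\Gamma t/\delta(z)$. The integrand is then at most $Cf(y)t^2/\delta(z)^2$. It is always at most $f(y)$. Since $\Delta$ is nondecreasing, $\omega^2(t)\le C\Delta(t)$.

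For the reverse bound, put $\psi(y)=\{1-\sqrt{f(y-t)/f(y)}\}_+$. Then $\int\psi^2dF\le h^2(t)$ and $F(y)-F(y-t)\le2\int_{-\infty}^y\psi\,dF$. Hardy's inequality gives

$$\int\Big\{\frac{F(y)-F(y-t)}{F(y)}\Big\}^2dF(y)\le16h^2(t).$$

Let $y=q(z)$ with $z\le0$, and put $b=e^{-\Gamma}\min\{1,t/\delta(z)\}$. Then $y-t\le q(z-b)$, so $F(y-t)\le e^{-b/2}F(y)$. The part of $\Delta(t)$ over $z\le0$ is therefore at most $Ch^2(t)$. Reflection handles $z>0$.

It remains to prove (2.4). If $t>q(3)-q(-3)$, splitting the line at $q(3)$ shows that $h^2(t)\ge2-4(1+e^3)^{-1/2}>1$. Hence $\omega(t)\le1$ implies $t\le C_1\delta(0)$, where $C_1=6e^{3\Gamma}$. For such $t$ and $0<\epsilon\le1$,

$$\Delta(\epsilon t)\le\epsilon\Delta(t)+\int_{\{\delta\le\sqrt\epsilon\,t\}}\ell(z)\,dz.\tag{C.1}$$

Put $d=\Gamma^{-1}\log\{1/(C_1\sqrt\epsilon)\}$. We may assume $d\ge1$, since other values of $\epsilon$ are covered by increasing $D$. We may also assume that the set in (C.1) is nonempty. Let $z_1$ be a point of that set nearest to zero. The integral in (C.1) is at most $2e^{-|z_1|}$.

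The Lipschitz property of $\log\delta$ shows that $|z_1|\ge d$, and that $\delta\le t$ within distance $d$ of $z_1$. Therefore $\Delta(t)\ge ce^{-|z_1|+d}$. It follows that $\Delta(\epsilon t)\le C\epsilon^{1/(2\Gamma)}\Delta(t)$. □

**Lemma C.2.** *Assume (2.9), and let $g_j$ be computed from $m=m_j$ independent observations with law $F$. There is $B=B(\beta,\gamma)$ such that, with probability at least $1-\beta$, some $t>0$ satisfies*

$$\frac1{Bm}\le\omega^2(t)\le\frac Bm$$

*and makes $tg_j$ a $(t,B)$-score.*

*Proof.* On each side of the median, the cells cut out by the knots consist of $1,1,2,4,\dots,2^{j-1}$ sample spacings, starting with the unbounded cell. The $F$-probabilities of the $m+1$ spacings are distributed as independent standard exponential variables divided by their sum.

Averages of such variables over consecutive blocks of sizes $1,1,2,4,\dots$ are positive and converge to one almost surely. So, with probability at least $1-\beta$, all these averages lie in $[1/C,C]$, where $C$ does not depend on $j$. We work on this event.

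Both unbounded cells then have probability of order $1/m$. The $i$-th bounded interval $J$ from either end has probability $p_J\asymp2^i/m$. On the logistic scale, each $J$ therefore has length of order one. Throughout it, $\ell\asymp p_J$ and $\delta\asymp|J|$. If the extreme knots are $q(z_-)$ and $q(z_+)$, it follows that

$$V:=\sum_J\frac{p_J}{|J|^2}\asymp\int_{z_-}^{z_+}\frac{\ell(z)}{\delta(z)^2}\,dz.$$

Define $t$ by $t^2V=1/m$. Then $t^2/|J|^2\le1/(mp_J)\le C$, so $t/\delta\le C$ on $[z_-,z_+]$. This interval therefore contributes an amount of order $t^2V=1/m$ to $\Delta(t)$. Its complement contributes at most $C/m$. By Lemma C.1, $\omega^2(t)\asymp1/m$.

Write $g_j=\sum_J\pm\chi_J/|J|$, where $\chi_J$ is linear on $J$, zero on the side of $J$ facing the median, and one on the other side. The set where $\chi_J\ne0$ has probability at most $Cp_J$. For the $i$-th and $i'$-th intervals on the same side,

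$$\int\chi_J\chi_{J'}\,dF\le C2^{-|i-i'|/2}\sqrt{p_Jp_{J'}}.$$

For intervals on opposite sides the integral is zero. Summing the geometric series gives $\int g_j^2\,dF\le CV$. Also,

$$\sup|g_j|\le\sum_J|J|^{-1}\le\Big(V\sum_Jp_J^{-1}\Big)^{1/2}\le C/t.$$

These bounds give the first two conditions in (B.5) for $g=tg_j$.

For this $g$, $M'(x)=t\sum_J\mathbb P(e_1+x\in J)/|J|^2$ is continuous, and $M'(0)=tV=1/(mt)$. This gives the third condition. Applying (B.3) to the indicator of $J$,

$$|\mathbb P(e_1+x\in J)-p_J|\le2h(x)\sqrt{p_J}+h^2(x)\le Cp_J\{\theta(x)+\theta(x)^2\},$$

because $p_J\ge c\,\omega^2(t)$. Summation over $J$ gives the fourth condition. □

*Proof of Theorem 2.3.* The $m_j$ not exceeding $N/4$ add up to at most $N/2$. The thresholds in (2.8) therefore add up to at most $\alpha$, and the test is valid.

(i) It suffices to prove that the power is at least $1-3\beta$. Take $B$ from Lemma C.2, and then $\theta_0$ from Lemma B.4. Fix $\eta>0$ with $B\eta\le\theta_0^2$ and $2\sqrt\eta\le\beta$.

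Let $m=m_j$ be the largest pilot size with $m\omega^2(\sigma)\le\eta$. It exists when $\omega(\sigma)$ is small enough, and $m\omega^2(\sigma)>\eta/3$. Also $m\le N/4$ when $N\omega^2(\sigma)$ is large enough.

Given $u$, all observations are independent. Replace each of the $m$ pilot observations $\sigma u_r+e_r$ by $e_r$. This changes the joint law of the pilot and $(Y_r)_{r\in\mathcal T}$, in total variation, by at most

$$\mathbb E\Big\{\sum_{r\text{ in the pilot}}h^2(\sigma u_r)\Big\}^{1/2}\le\{4m\omega^2(\sigma)\}^{1/2}\le\beta.$$

After the replacement, the pilot is an i.i.d. sample from $F$, independent of $(Y_r)_{r\in\mathcal T}$.

Condition on a pilot for which the conclusion of Lemma C.2 holds. Then

$$\frac\eta{3B}\le\frac{\omega^2(\sigma)}{\omega^2(t)}\le\theta_0^2,\qquad\omega^2(t)\le\frac{3B\omega^2(\sigma)}\eta\le1,$$

where the last inequality holds when $\omega(\sigma)$ is small enough. By Lemmas C.1 and B.4, with conditional probability at least $1-\beta$,

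$$p(g_j)\le C\{N\omega^2(\sigma)\}^{-2}.$$

The corresponding threshold in (2.8) is $\alpha m/N\ge\alpha\eta/\{3N\omega^2(\sigma)\}$. It exceeds this bound when $N\omega^2(\sigma)$ is large. The three exceptional probabilities add up to at most $3\beta$.

(ii) Apply Lemma B.3 to $g(y)=y-\mathbb Ee_1$, with $\kappa=\sigma$, $\epsilon=0$ and $v=\sigma^2+\sigma_e^2$. Then $R\ge\frac12\min(N,N\sigma^2/\sigma_e^2)$. This is large because $N\ge\lambda/c\ge1/c$ and $N\sigma^2\ge C\sigma_e^2$. Hence $p(\mathrm{id})\le\alpha/2$ with probability at least $1-\beta$.

(iii) Part (i) with $\gamma=1$ covers $\omega(\sigma)\le c$. A log-concave density is unimodal and bounded by $1/\sigma_e$ (Lovász and Vempala [13]). Therefore

$$h^2(x)\le\int|f(y-x)-f(y)|\,dy\le2|x|/\sigma_e.$$

If $\omega(\sigma)>c$, it follows that $\sigma\ge c^2\sigma_e/2$. Since $N\ge N\omega^2(\sigma)/2$, part (ii) applies once the constant in (iii) is large enough. □

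**Remark C.1.** In case (C), suppose that the test is built from the matrix $K^\circ$ with equal proportions. Since $cK\le K^\circ\le CK$ entrywise, its design constants satisfy $N^\circ\asymp N$ and $\lambda^\circ\asymp\lambda$. The argument for (B.1) gives the first and third bounds as before. It also gives $\sum A^\circ_{rs}K_{rs}\ge cN^2-C\lambda N$, which is the second bound when $\lambda/N$ is small. The proofs use only (B.1) and the symmetry, zero diagonal and zero row sums of $A$. They therefore apply to this test as well.

## Appendix D: Proof of Theorem 2.4

Let $\psi=\mathbf1_{[0,1/2)}-\mathbf1_{[1/2,1)}$. Let $\mathcal F$ consist of the densities on $[0,1)$ given by

$$f(y)=1+c_0\sum_{j\ge0}2^{-ja/2}\sum_{l=0}^{2^j-1}\varepsilon_{jl}\,\psi(2^jy-l),\qquad\varepsilon_{jl}\in\{-1,1\},$$

where $c_0\sum_j2^{-ja/2}=1/2$. Let $f^{(J)}$ be the density obtained by keeping the terms with $j<J$, and let $\omega_J$ be its modulus. It is the average of $f$ over the dyadic cells of length $2^{-J}$.

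All these densities take values in $\{0\}\cup[1/2,3/2]$. So $h(x)\asymp\|f(\cdot-x)-f\|_2$, and likewise for $f^{(J)}$. Translation by $x$ changes the inner sum at level $j$ by at most $C\min\{1,(2^j|x|)^{1/2}\}$ in $L^2$. Summing over $j$ gives, for $t\le1$,

$$\omega^2(t)\le Ct^a,\qquad\omega_J^2(t)\le Ct\,2^{J(1-a)}.\tag{D.1}$$

Conversely, the variance of $f$ within a cell is half the mean squared difference between two points of that cell. Hence

$$c_0^22^{-ja}\le\|f-f^{(j)}\|_2^2\le\sup_{|x|\le2^{-j}}\|f(\cdot-x)-f\|_2^2.$$

Thus $\omega^2(t)\asymp t^a$ for $t\le1$, uniformly over $\mathcal F$. Since $\omega(1)=\sqrt2$, condition (2.4) holds with a common $D$.

Here $n=2k$ and $N=\sqrt{2k}$. Put $\sigma_k=k^{-1/(2a)}\log k$. Then, uniformly over $\mathcal F$, $\omega(\sigma_k)\to0$ and $N\omega^2(\sigma_k)\asymp(\log k)^a\to\infty$.

Choose $b$ with $2<b<1/(2a)$, and $J$ with $2^J\asymp k^b$. Fix the signs at levels $j<J$, and draw the others independently and uniformly. If $y_1,\dots,y_n$ lie in different cells of length $2^{-J}$, the values $f(y_r)$ involve disjoint sets of random signs. In that case

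$$\mathbb E_\varepsilon\prod_rf(y_r)=\prod_rf^{(J)}(y_r).$$

Under $f^{(J)}$, two of the $n$ errors share a cell with probability at most $n^22^{-J}$. The averaged law of the errors is therefore within $n^22^{-J}$, in total variation, of the law of an i.i.d. sample from $f^{(J)}$. Adding the effects does not increase this distance.

Apply (2.2) to $f^{(J)}$ and use (D.1). The power of any valid test, averaged over the signs, is at most

$$\alpha+CN\omega_J^2(\sigma_k)+n^22^{-J}\le\alpha+Ck^{(1-a)\{b-1/(2a)\}}\log k+Ck^{2-b}.$$

The right side tends to $\alpha$, and the infimum of the power over $\mathcal F$ is at most its average. □
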